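# Cluster-Consistent Search Is Random Surfing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based personalized search [Lee and Borodin 09] adds up the links and terms in each cluster and ranks the resulting small web. We determine all ranking algorithms for which this shortcut is exact whenever the clusters are perfectly homogeneous. On positively weighted webs, with no further assumption, they are precisely the random surfers that move forward and backward along links, terms, and other relations according to an itinerary chosen independently of the data. The characterization tolerates errors and has an ordinal version. It extends to sparse webs under continuity, and in general fails there without it. As consequences, the locality criterion leaves only trivial personalization, and perturbation stability leaves only Topic-Sensitive PageRank and variants with faster damping.

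## 1. Introduction

A personalized search engine cannot afford to analyze the whole web for each user. A natural remedy is to group pages into clusters, sum their links and terms, and work with the clusters. Lee and Borodin apply this idea to the spectral algorithm of [Achlioptas et al. 01], obtaining an algorithm called PSP [Lee and Borodin 09]. They also ask how personalized algorithms should be judged. They propose criteria, among them continuity, locality, and stability, and they argue that the cluster scores of PSP simply add up when clusters are merged.

Checking criteria one algorithm at a time leaves the underlying question open: *which algorithms can be run on clusters in place of pages?* We answer it. Call a merge *lossless* if the members of each class spread their outgoing links over the classes in the same proportions, and likewise their incoming links, their terms, and so on. Call an algorithm *consistent* if its scores add up under lossless merges.

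This requirement does not mention paths, linearity, or any equation that scores should satisfy. Nevertheless it forces the algorithm to be a random surfer. Our results are these.

- On positive webs, the consistent algorithms correspond one to one with probability distributions on itineraries. An algorithm that violates consistency by at most $\Delta$ is within $\Delta$ of a single surfer on all positive webs, of every size (Theorem 5.2).
- A continuous consistent algorithm on arbitrary webs is a mixture of finite walks (Theorem 5.4). Without continuity, there is a consistent algorithm that is not even a limit of such mixtures (Theorem 7.1).
- Numerical scores need not be assumed. A consistent ordering of clusters, subject to two elementary conditions, agrees with a unique surfer up to the breaking of ties (Theorem 6.2).
- If a continuous consistent algorithm is local, the user's preference can only add a bonus to the members of the preferred clusters (Theorem 6.4).
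- The stable consistent algorithms are PageRanks with general damping, and Topic-Sensitive PageRank is the unique one that walks farthest for its stability constant (Theorem 6.6). This is a converse to the stability theorem of [Ng et al. 01a].

The main technical step, Lemma 5.3, couples many copies of a web so that the law of large numbers holds at *every* state, while each copy keeps its exact transition probabilities in both directions of every relation.

## 2. Motivation

Consistency is called for in at least two situations.

- *Offline clustering.* Clusters are formed before the query and the user are known. Some error is to be expected when they mix unlike pages. If they are perfectly homogeneous, the score of a cluster should equal the total score of its pages, whatever the query and preference.
- *Online merging.* When two clusters are merged, one would like to add their scores and leave the others alone. Theorem 9.1 of [Lee and Borodin 09] states such an identity for arbitrary merges. We ask for it only for lossless ones.

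Even this weaker demand is restrictive, and the identity just cited needs additional hypotheses. Take three clusters, each with one link to itself and one occurrence of the only term. With untruncated singular value decompositions, the PSP authority vector for that term is $(\frac14,\frac14,\frac14)$. Merging the first two clusters is lossless, but gives $(\frac13,\frac13)$ in place of $(\frac12,\frac14)$.

## 3. Preliminaries

Vectors are rows, $\|\cdot\|$ is the $\ell_1$ norm, and $\nu(A)=\sum_{x\in A}\nu(x)$.

A *schema* lists the kinds of data an algorithm may read. It has finitely many *sorts* of objects, one of which is called pages. It has finitely many *steps*. A step $e$ leads from a sort $s(e)$ to a sort $t(e)$ and has a reverse $\bar e$ leading back, with $\bar{\bar e}=e$. We allow $e=\bar e$, which describes an undirected relation, and we assume that some step leaves every sort. Finally, there are finitely many *seed labels* $i$, each attached to a sort.

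The *link schema* has one sort, a forward and a backward step, and one seed, the preference. The *search schema* has three sorts (pages, terms, clusters), three relations (links, term occurrences, cluster memberships), and two seeds (a query on terms and a preference on clusters). Unless stated otherwise, the schema is fixed and arbitrary.

**Definition 3.1.** A *web* $G$ consists of

- a nonempty finite set $X_\sigma$ for each sort $\sigma$;
- a nonnegative $X_{s(e)}\times X_{t(e)}$ matrix $W_e$ for each step, with total weight $1$, no zero row, and $W_{\bar e}=W_e^T$;
- a probability vector $v_i$ on the appropriate set for each seed label.

It is *positive* if all entries of the $W_e$ and $v_i$ are positive. An *algorithm* $f$ assigns to each web in its domain a probability vector $f(G)$ on the pages.

Weights in examples are understood to be normalized. The *degree vector* $p_e$ lists the row sums of $W_e$, and $P_e=\operatorname{diag}(p_e)^{-1}W_e$ is the transition matrix of step $e$. Note that $p_eP_e=p_{\bar e}$.

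**Definition 3.2.** A *merge* $G'\to G$ is a family of surjections $X'_\sigma\to X_\sigma$, with indicator matrices $Z_\sigma$, such that $W_e=Z_{s(e)}^TW'_eZ_{t(e)}$ and $v_i=v'_iZ$. (We omit the subscript of $Z$ when it is clear.) The merge is *lossless* if

$$P'_eZ=ZP_e\qquad\text{for every step }e. \tag{3.1}$$

The *defect* of $f$ is the supremum of $\|f(G')Z-f(G)\|$ over lossless merges within its domain. We call $f$ *consistent* if its defect is zero.

Condition (3.1) is lumpability [Kemeny and Snell 60], required of both directions of every relation. Renamings are lossless, and so are compositions of lossless merges. The *product* $G\times H$ is formed from Cartesian products of the sets and tensor products of the matrices and seeds. Its two projections are lossless.

## 4. Previous Work

### 4.1. Random-Walk Algorithms

For a link transition matrix $P$ and a preference $v$, personalized PageRank is

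$$\sum_{t\ge0}\epsilon(1-\epsilon)^t\,vP^t. \tag{4.1}$$

Topic-Sensitive PageRank takes $v$ to be a mixture of uniform distributions on clusters [Haveliwala 03]. Other coefficients give the functional rankings of [Baeza-Yates et al. 06] and the heat-kernel ranking of [Chung 07]. SALSA [Lempel and Moran 01] and randomized HITS [Ng et al. 01b] alternate forward and backward steps. In [Lao and Cohen 10], walks follow prescribed sequences of relations. In all of this work the walk is a design choice.

### 4.2. Other Characterizations

Undamped PageRank was axiomatized in [Palacios-Huerta and Volij 04] and, as an ordering, in [Altman and Tennenholtz 05]. The closest work to ours is [Wąs and Skibski 23], which characterizes damped PageRank by six axioms; see also [Wąs and Skibski 21]. One of the six, Node Redirect, merges pages with the same outgoing links. Each of these axiom systems isolates one centrality on a single link relation. We classify all solutions of one axiom, for any number of relations traversed in either direction.

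That PageRank can be computed on suitable quotient graphs is known [Boldi et al. 06]. Our theorem goes in the opposite direction, in the spirit of the characterization of Fisher information by invariance [Chentsov 82]. Reversible Markovian couplings and their factors are studied in [Xiang et al. 26]. We know of no earlier coupling with the confinement property of Lemma 5.3.

## 5. Random Surfers and the Characterization

### 5.1. Itineraries

An *itinerary* is either a finite string $i\,e_t\cdots e_1$, consisting of a seed label followed by $t\ge0$ steps, or a left-infinite string $\cdots e_2e_1$ of steps. Each step must begin at the sort where the preceding symbol ends. Let $\Omega_\sigma$ be the set of itineraries ending at $\sigma$, and let $\Omega$ be this set for pages. Write $[\omega]_T$ for the last $T$ symbols of $\omega$, or all of $\omega$ if it is shorter. Declaring two itineraries close when they share a long suffix makes $\Omega_\sigma$ a compact metric space.

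If $G$ is positive, there is $\gamma<1$ such that

$$\|uP_e\|\le\gamma\|u\|\qquad\text{for all }e\text{ and all }u\text{ with sum zero}. \tag{5.1}$$

For a finite itinerary put $\omega(G)=v_iP_{e_t}\cdots P_{e_1}$. For an infinite one put $\omega(G)=\lim_T\nu_TP_{e_T}\cdots P_{e_1}$. By (5.1), the limit exists and does not depend on the probability vectors $\nu_T$, and $\omega(G)$ is continuous in $\omega$. The alternating itinerary $\alpha_e=\cdots\bar e\,e\,\bar e$ has $\alpha_e(G)=p_e$.

**Definition 5.1.** The *surfer* given by a Borel probability measure $c$ on $\Omega$ is the algorithm

$$f_c(G)=\int_\Omega\omega(G)\,dc(\omega).$$

By (3.1), $\omega(G')Z=\omega(G)$ for every lossless merge of positive webs. Hence surfers are consistent.

### 5.2. The Main Theorem

**Theorem 5.2.** *Let $f$ be an algorithm on positive webs with defect $\Delta$. There is a measure $c$ such that*

$$\|f(G)-f_c(G)\|\le\Delta\qquad\text{for every positive web }G.$$

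*In particular, $f$ is consistent if and only if it is a surfer, and then $c$ is unique.*

An algorithm within $\Delta$ of a surfer has defect at most $2\Delta$. Thus the defect measures the distance to the nearest surfer up to a factor of two. No regularity of $f$ is assumed. For a consistent algorithm, continuity on positive webs is a conclusion. So is affine dependence on the preference, which is what permits precomputing one ranking per topic.

Let $K_\sigma(G)$ be the set of all mixtures $\int\omega(G)\,dc(\omega)$ over $\Omega_\sigma$. For a tuple $\mathbf x\in X_\sigma^N$, let $\operatorname{emp}(\mathbf x)$ be the empirical distribution of its coordinates.

**Lemma 5.3.** *For every positive web $G$ and $\delta>0$, there are $N$ and a positive web $G'$ with $X'_\sigma\subseteq X_\sigma^N$ such that*

1. *each of the $N$ coordinate projections is a lossless merge $G'\to G$;*
2. *$\operatorname{emp}(\mathbf x)$ is within $\delta$ of $K_\sigma(G)$ for every $\mathbf x\in X'_\sigma$.*

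The product $G^N$ has the first property. It also contains atypical tuples, however, and nothing obviously prevents an algorithm from putting all its score on them. The lemma removes these tuples without disturbing (3.1). Its proof is in the appendix (Section 9).

*Proof of Theorem 5.2. Existence.* Fix positive webs $G_1,\dots,G_k$ and $\delta>0$. Apply Lemma 5.3 to their product $G$, and let $Z_1,\dots,Z_N$ be the coordinate projections on pages. For each page $\mathbf x$ of $G'$, choose $c_{\mathbf x}$ with $\|\operatorname{emp}(\mathbf x)-f_{c_{\mathbf x}}(G)\|\le\delta$. Put $c=\sum_{\mathbf x}f(G')(\mathbf x)\,c_{\mathbf x}$. Row $\mathbf x$ of $\frac1N\sum_lZ_l$ is $\operatorname{emp}(\mathbf x)$, so

$$\Big\|\frac1N\sum_{l}f(G')Z_l-f_c(G)\Big\|\le\delta .$$

Multiply by the projection $Y_j$ from $G$ to $G_j$. Each $f(G')Z_lY_j$ is within $\Delta$ of $f(G_j)$, while $f_c(G)Y_j=f_c(G_j)$. Therefore $\|f(G_j)-f_c(G_j)\|\le\Delta+\delta$ for all $j$.

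The sets $\{c:\|f(H)-f_c(H)\|\le\Delta+\delta\}$, for positive $H$ and $\delta>0$, are weakly closed, and we have shown that any finitely many of them intersect. The probability measures on $\Omega$ form a compact space, so all these sets have a common point.

*Uniqueness.* We build a web that records the last $T$ symbols of the itinerary. Let $X_\sigma=\{[\omega]_T:\omega\in\Omega_\sigma\}$, and write $x\cdot e=[xe]_T$. Let $h_e(x)$ be the length of the longest common suffix of $x$ and $\alpha_e$. Then $h_{\bar e}(x\cdot e)=\min(h_e(x)+1,T)$. The *recorder* $R_{T,\Lambda}$ has $v_i$ concentrated on the string $i$, and

$$W_e(x,y)=\Lambda^{h_e(x)}\,\mathbf 1[y=x\cdot e]+\Lambda^{h_{\bar e}(y)}\,\mathbf 1[x=y\cdot\bar e].$$

Suppose that $x=y\cdot\bar e$ but $y\ne x\cdot e$. Then $y\ne[\alpha_{\bar e}]_T$, so $h_{\bar e}(y)=h_e(x)-1$. Hence the entry at $x\cdot e$ is at least $\Lambda$ times every other entry of row $x$.

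Add $1/\Lambda$ to all entries of the matrices and seeds, and let $\Lambda\to\infty$. In these positive webs $P_e(x,x\cdot e)\to1$, so the value of $\omega$ tends to the point mass at $[\omega]_T$. Thus $f_c$ determines the law of $[\omega]_T$ for every $T$, and therefore determines $c$. □

### 5.3. Sparse Webs

Call an itinerary *tame* if it is finite or has the form $\alpha_e\,e_t\cdots e_1$. In the second case its value is $p_eP_{e_t}\cdots P_{e_1}$. So a tame itinerary is a finite walk from a seed or a degree vector, and it makes sense on every web. There are countably many. A *tame surfer* is a mixture of them.

An algorithm is *continuous* if, for fixed sets $X_\sigma$, it is continuous in the matrices and seeds.

**Theorem 5.4.** *An algorithm on all webs is continuous and consistent if and only if it is a tame surfer.*

*Proof.* A tame surfer is a uniformly convergent mixture of continuous consistent algorithms. Conversely, let $f$ be continuous and consistent. On positive webs $f=f_c$. These webs are dense, so it suffices to show that $c$-almost every itinerary is tame.

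Identify each pair $(e,j)$, where $j\in\mathbb Z_2$, with $(\bar e,j+1)$, and call the resulting classes $[e,j]$ *edges*. For an edge $g$, let $\Omega^g$ consist of the infinite itineraries in $\Omega$ with $[e_t,t\bmod2]=g$ for infinitely many $t$. Every infinite itinerary lies in some $\Omega^g$. If it lies in only one, then $e_{t+1}=\bar e_t$ for large $t$, and it is tame. So it is enough to prove

$$c(\text{finite itineraries})+\sum_gc(\Omega^g)\le1. \tag{5.2}$$

Let $Q$ consist of the edges and one more symbol $*$. Fix $\delta>0$, and choose positive distributions $\rho_g$ on $Q$ with $\rho_g(g)\ge1-\delta$. Define $G$ by $X_\sigma=\mathbb Z_2\times Q$, seeds uniform on $\mathbb Z_2\times\{*\}$, and

$$W_e\big((j,k),(j+1,k)\big)=\tfrac12\rho_{[e,j]}(k),$$

all other entries being zero. Each step flips the first coordinate, the *level*, and keeps the second.

Fix $g$, and perturb $G$ twice. First replace the blocks $\frac12\operatorname{diag}(\rho_g)$ belonging to $g$ by $\frac12\big((1-\eta)\operatorname{diag}(\rho_g)+\eta\rho_g^T\rho_g\big)$. A crossing of $g$ now resamples the second coordinate from $\rho_g$ with probability $\eta$. Next replace each $W_e$ by $(1-\kappa)W_e+\kappa p_e^Tp_{\bar e}$, and mix the seeds with weight $\kappa$ of the uniform distribution. The result is positive, and the level is uniform under every itinerary.

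Let $\omega\in\Omega^g$. Given $m$, choose $T$ so that $[e_t,t\bmod 2]=g$ for at least $m$ indices $t\le T$. With probability $\frac12$, the walker begins the last $T$ steps at level $T\bmod2$. It therefore ends at $(0,g)$ with probability at least

$$\tfrac12(1-\kappa)^T\big(1-(1-\eta)^m\big)(1-\delta).$$

As $m$ is arbitrary, the lower limit of this probability as $\kappa\to0$ is at least $\frac12(1-\delta)$. Apply Fatou's lemma and continuity, and then let $\eta\to0$. We obtain

$$f(G)(0,g)\ge\tfrac12(1-\delta)\,c(\Omega^g).$$

Using $\eta=0$ and $\kappa\to0$ gives $f(G)(0,*)\ge\frac12c(\text{finite itineraries})$ and $f(G)(\{0\}\times Q)=\frac12$. Summing and letting $\delta\to0$ proves (5.2). □

Tame surfers also tolerate imperfect clusters. Suppose every row of $P'_eZ-ZP_e$ has norm at most $\tau$, and let $|\omega|$ count the steps after the seed or degree vector. Telescoping gives

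$$\|f_c(G')Z-f_c(G)\|\le\sum_\omega c(\omega)\min(2,\tau|\omega|).$$

Thus a continuous algorithm either errs on some perfect clustering, or has error tending to zero with $\tau$, uniformly over all webs.

## 6. Personalized Search Criteria

We first dispense with numerical scores, and then add the criteria of locality and stability.

**Definition 6.1.** A *cluster ordering* assigns to each positive web, with page set $X$, a total preorder $\succeq$ on the subsets of $X$ such that

1. $A\succeq\emptyset$ for all $A$, and $X\succ\emptyset$;
2. adding to both $A$ and $B$ a page that lies in neither does not change their comparison.

It is *consistent* if, for every lossless merge, any two sets compare as their preimages do.

**Theorem 6.2.** *For every consistent cluster ordering there is a unique surfer $f_c$ such that $f_c(G)(A)>f_c(G)(B)$ always implies $A\succ B$.*

*Proof.* We use the method of uniform partitions from [Savage 54], with the partitions supplied by product webs.

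Conditions 1 and 2 imply that $\succeq$ respects inclusion and is reversed by complementation. They also give a union rule: if $A\succeq B$, $A'\succeq B'$, and $A\cap A'=B\cap B'=\emptyset$, then $A\cup A'\succeq B\cup B'$. Indeed,

$$A\cup(A'\setminus B)\succeq B\cup A'\succeq B'\cup(B\setminus A'),$$

and we may add $A'\cap B$ to both ends.

Let $H_k$ be the web with all sets equal to $[k]=\{1,\dots,k\}$ and all weights uniform. In $G\times H_k$, sets $X\times J$ and $X\times J'$ with $|J|=|J'|$ are exchanged by a symmetry, and so are tied. Increasing $|J|$ gives a strict improvement. Otherwise every $X\times\{j\}$, and then $X\times[k]$, would be tied with $\emptyset$.

Compare $A\subseteq X$ with a rational $t=j/k\in[0,1]$ by comparing $A\times[k]$ with $X\times[j]$. The lossless merges $H_{kl}\to H_k$ show that this depends only on $t$. Put $f(G)(A)=\sup\{t:A\succeq t\}$.

Let $A,A'$ be disjoint. If $A\succeq t$ and $A'\succeq t'$, then $A'\preceq X\setminus A\preceq1-t$. Hence $t+t'\le1$, and the union rule gives $A\cup A'\succeq t+t'$. Similarly, if $A\preceq t$, $A'\preceq t'$, and $t+t'\le1$, then $A\cup A'\preceq t+t'$. So $f(G)$ is additive, with total mass $1$.

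The algorithm $f$ inherits consistency, and $A\succeq B$ implies $f(G)(A)\ge f(G)(B)$. By Theorem 5.2, $f$ is a surfer. Every surfer gives $X\times[j]$ the score $j/k$, so any surfer with the stated property equals $f$. □

The next definition is the locality criterion of [Lee and Borodin 09], expressed in the search schema.

**Definition 6.3.** An algorithm is *local* if changing the preference never changes the comparison of two pages that belong to none of the clusters whose preference changed.

**Theorem 6.4.** *Let $m$ be the step from clusters to their member pages, and let $v$ be the preference. A continuous consistent algorithm on all webs of the search schema is local if and only if*

$$f(G)=a\,vP_m+g(G),$$

*where $a\in[0,1]$ is a constant and $g$ does not depend on $v$.*

*Proof.* An algorithm of this form leaves the scores of the two pages unchanged, so it is local.

Conversely, $f$ is a tame surfer by Theorem 5.4. Let $i$ be the label of the preference, and suppose $c(\omega)>0$ for some $\omega\ne i\,m$ beginning with $i$. Take two disjoint copies of the recorder $R_{T,1}$, with $T$ greater than the length of $\omega$, and split the query equally between them. In each copy, the only member of cluster $i$ is the page $i\,m$.

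Put the whole preference on the first copy of $i$. Itineraries not beginning with $i$ contribute equally to the two copies of page $\omega$. The others contribute a positive total to the first copy and nothing to the second. Moving the preference to the second copy of $i$ reverses the comparison, contrary to locality. □

So a continuous consistent algorithm that lets preferences travel along links, or through text, must give up locality.

For stability we use the link schema, with forward transition matrix $P$ and preference $v$. The following notion comes from [Ng et al. 01a, Lee and Borodin 03].

**Definition 6.5.** An algorithm is *$\beta$-stable* if $\|f(G)-f(G')\|\le2\beta f(G)(S)$ whenever $G'$ is obtained from $G$ by changing the outgoing link weights of the pages in $S$ and renormalizing.

**Theorem 6.6.** *An algorithm on positive webs of the link schema is consistent and $\beta$-stable if and only if*

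$$f(G)=\sum_{t\ge0}c_t\,vP^t,\qquad\text{where}\quad c_t\ge0,\quad\sum_tc_t=1,\quad\sum_{s>t}c_s\le\beta c_t\ \text{ for all }t. \tag{6.1}$$

*The expected number of links followed is at most $\beta$. Equality holds exactly for the PageRank (4.1) with $\epsilon=1/(1+\beta)$.*

*Proof. Sufficiency.* Telescoping gives $\|vP^s-vP'^s\|\le2\sum_{t<s}(vP^t)(S)$. Multiply by $c_s$, sum over $s$, and use the last condition in (6.1).

*Necessity.* By Theorem 5.2, $f=f_c$. On two pages take $v=(1,\eta)$ and

$$W=\begin{pmatrix}1&\eta\\ \eta&\eta^2\end{pmatrix},\qquad W'=\begin{pmatrix}1&\eta\\ \Lambda&\Lambda^2\end{pmatrix}.$$

With $W$, every itinerary gives page 2 the score $\eta/(1+\eta)$. By stability, its score with $W'$ is at most $(1+\beta)\eta$.

Let $\Lambda\to\infty$. With $W'$, a backward step leads to page 2, and any step from page 2 stays there, with probability tending to $1$. The stationary distribution of the forward walk also concentrates on page 2. Hence the itineraries that are infinite or contain a backward step have measure at most $(1+\beta)\eta$. As $\eta$ is arbitrary, $f=\sum_tc_tvP^t$.

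Now start at page $0$ of a path $0\to1\to\dots\to t$, and move the link of page $t$ from one absorbing page to another. Page $t$ has score $c_t$, and the ranking changes by $2\sum_{s>t}c_s$. Approximating by positive webs gives the inequalities in (6.1).

*Extremality.* Summing these inequalities gives $\sum_ssc_s\le\beta$. Equality forces equality in each of them, which yields $c_t=\epsilon(1-\epsilon)^t$ by induction. □

For stable algorithms that see only $(P,v)$, it is enough to assume the simplest merges, those of two pages with identical rows of $P$. This is the Node Redirect axiom for stochastic matrices.

**Corollary 6.7.** *Let $f$ be a continuous $\beta$-stable algorithm on all pairs $(P,v)$ with $P$ stochastic. If $f$ commutes with renaming and with merging two pages that have identical rows, then $f$ is given by (6.1).*

*Proof.* Add a copy $x'$ of a page $x$, with the same row but no incoming links or preference. We claim that $x'$ has score zero. Add a second such copy $x''$. Merging it into $x$ or into $x'$ gives the same web, so $x''$ has score zero. By symmetry so does $x'$, both before and after this merge.

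By stability, we may therefore add copies and rewrite their rows without changing any score. In particular, let $U$ be the set of pages unreachable from the support of $v$. Copy $U$, and redirect the copies' links into $U$ to the corresponding copies. Symmetry now shows that $U$ has score zero.

Let $G=(P,v)$ have page set $X$. Define $G_t$ on $X\times\{0,\dots,t\}$ by placing $v$ on layer $0$ and letting layer $j$ link to layer $\min(j+1,t)$ according to $P$. In $G_{t+1}$, pages $(x,t)$ and $(x,t+1)$ have identical rows, and merging these pairs gives $G_t$. Hence $f(G)$ is the sum of the layers of $f(G_t)$. Moreover, layer $t$ has the same score $a_t$ in every $G_s$ with $s>t$. So $\sum_t a_t\le1$, and $a_t\to0$.

Add an absorbing page to $G_{t+1}$ and send all links of layer $t$ to it. The ranking moves by at most $2\beta a_t$. Layer $t+1$ is now unreachable, so we may send its links to the absorbing page and merge it into that page at no cost. Call the result $G^t$.

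If $G'\to G$ is lossless, then $G'^t$ turns into $G^t$ by merges of identical rows, performed from layer $t$ down to layer $0$. Thus

$$\|f(G')Z-f(G)\|\le2\beta(a_t+a'_t)\to0.$$

Theorem 6.6 now gives (6.1) on positive webs, and continuity extends it to all pairs. □

## 7. A Consistent Algorithm That Does Not Surf

One might expect every consistent algorithm on arbitrary webs to be at least a limit of surfers. This is false. The example uses a race between two tracks, a device from the theory of probabilistic automata [Freivalds 81].

**Theorem 7.1.** *There are a schema, a web $G$, and a page of $G$ to which every tame surfer gives score at most $\frac12$, but to which some consistent algorithm on all webs gives score $1$.*

*Proof. The web.* There are two sorts. The *outer* objects, which are the pages, are two tracks $a,b$, a pool $o$, and two stores $a^*,b^*$. The *inner* objects are $a_k,b_k$ for $k\in\mathbb Z_4$, together with copies of $o,a^*,b^*$. The only seed is the point mass at the outer $o$.

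Let $(w_0,w_1,w_2,w_3)=(9,3,1,3)$, let $\mathrm i=\sqrt{-1}$, and let $\zeta$ be a complex number of modulus $1$ that is not a root of unity. There are four steps and their reverses.

- *Load* (outer to inner) has weight $w_k$ on $a\to a_k$ and $b\to b_k$.
- *Test* (inner to outer) has weight $w_k$ on $a_k\to a$ and $b_k\to b$, and weight $3$ on $a_k\to o$ and $b_k\to o$.
- *Turn* (inner to inner) has weight $\frac14\big(1+\operatorname{Re}(\zeta\mathrm i^{k-l})\big)$ on $a_k\to a_l$, and weight $\frac14\big(1+\operatorname{Re}\mathrm i^{k-l}\big)$ on $b_k\to b_l$.
- *Deposit* (outer to outer) has weight $1$ on $a\to a^*$, $a^*\to a^*$, $b\to b^*$, $b^*\to b^*$, $o\to a$, $o\to b$, and $o\to o$.

The first three steps also join each of $o,a^*,b^*$ to its namesake with weight $1$.

For a distribution $\nu$, let $m_a,m_b$ be the total masses on the two tracks. On the inner sort, let $d_a=\sum_k\nu(a_k)\mathrm i^k$, and define $d_b$ likewise. The steps act as follows.

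- Load preserves each $m$ and gives $d=m/2$. Its reverse preserves each $m$.
- Test replaces $m$ by $m/2+\operatorname{Re}d/4$. Its reverse acts like load, and also spreads some of the pool uniformly over the eight track objects.
- Turn preserves each $m$ and maps $(d_a,d_b)$ to $(\zeta d_a,d_b)/2$. Its reverse does the same with $\bar\zeta$.
- Deposit and its reverse treat $a$ and $b$ alike and move no mass between the two sides.

*Surfers.* It follows that all eight steps preserve the conditions

$$m_a\le m_b,\qquad\nu(a^*)\le\nu(b^*),\qquad|d_a|\le\operatorname{Re}d_b\ \text{ (on the inner sort)}.$$

The seed and all degree vectors satisfy them. So tame surfers give $a^*$ score at most $\frac12$.

*Consistent algorithms.* Take finitely many webs, including $G$, and all lossless merges among them. For a given sort, consider the choices of one distribution per web that respect these merges. They form a polytope. Let $Q_{\rm out}$ and $Q_{\rm in}$ be the projections of the two polytopes to $G$. By (3.1), every step maps the polytope of its initial sort into that of its final sort. Also $Q_{\rm out}$ contains the seed.

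We show that $Q_{\rm out}$ contains the point mass at $a^*$. Tychonoff's theorem then gives a consistent algorithm on all webs with this value at $G$.

Fix $L\ge1$. The function $\nu(a^*)-L\nu(b^*)$ has the same maximum on both polytopes, and the maximum is nonnegative. Let $\Phi_{\rm out},\Phi_{\rm in}$ be the maximizing faces. Load, test, turn, and their reverses preserve these faces. Deposit increases the function by $m_a-Lm_b$, so $m_a\le Lm_b$ on $\Phi_{\rm out}$.

Suppose some point of $\Phi_{\rm out}$ has mass outside the stores. Applying load, test, reverse test, and reverse load gives a point with $m_a>0$. So there is a least $\rho>0$ with $m_a\le\rho m_b$ on $\Phi_{\rm out}$, and equality holds at some vertex $\nu_0$ with $m_b>0$. By reverse load, the inequality also holds on $\Phi_{\rm in}$. Let $\Psi$ be the face of $\Phi_{\rm in}$ where it is an equality.

Applying test shows that $\operatorname{Re}d_a\le\rho\operatorname{Re}d_b$ on $\Psi$. Turn preserves $\Psi$, and the powers of $\zeta$ are dense in the unit circle. Hence $(d_a,\operatorname{Re}d_b)$ maps $\Psi$ into the circular cone $\{(z,h):|z|\le\rho h\}$. Loading $\nu_0$ and turning $n$ times gives a positive multiple of $(\rho\zeta^n,1)$. These points span infinitely many extreme rays of the cone, and each such ray must contain the nonzero image of a vertex of $\Psi$. This is impossible.

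Every point of $\Phi_{\rm out}$ is therefore supported on the stores, and so has $\nu(a^*)\ge L/(L+1)$. Let $L\to\infty$. □

## 8. Conclusion

On positive webs, or under continuity, the algorithms that can be run without loss on homogeneous clusters are exactly the random surfers. Within this class, locality reduces personalization to a membership bonus, while stability leads to Topic-Sensitive PageRank. Any other algorithm must accept some error even on perfect clusters.

Two limits of the results should be noted. Scores are nonnegative and normalized, and every object must take part in each relation of its sort, so dangling pages have to be patched first. Also, the proof invokes consistency on webs much larger than the one being ranked. We do not know how large they need to be.

## 9. Appendix: Proof of Lemma 5.3

**Reduction.** It suffices to construct $G'$ with positive seeds and nonnegative matrices. To see this, take a small $\kappa>0$, and let $G^\circ$ have the same seeds as $G$ and the positive matrices

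$$W^\circ_e=(W_e-\kappa p_e^Tp_{\bar e})/(1-\kappa).$$

By (5.1), $\|\omega(G^\circ)-\omega(G)\|=O(\kappa)$ uniformly in $\omega$. Apply the weaker statement to $G^\circ$ and $\delta/2$, and replace each resulting $W'_e$ by $(1-\kappa)W'_e+\kappa(p'_e)^Tp'_{\bar e}$. The new web is positive, and its coordinate projections are lossless merges onto $G$.

**Rounding.** Let $r=2+\max_\sigma|X_\sigma|$. For a real vector $z$ on some $X_\sigma$ with integer sum, let $\Gamma(z)$ be the set of integer vectors with the same sum and within distance $r$ of $z$.

Any vector with integer sum is a convex combination of vectors with that sum obtained by rounding its coordinates up or down. So the convex hull of $\Gamma(z)$ contains a neighborhood of $z$ in its hyperplane. This has two consequences:

- $z$ is a convex combination of all points of $\Gamma(z)$ with positive coefficients;
- every vector with sum zero is a combination of the vectors $b-z$, $b\in\Gamma(z)$, with positive coefficients.

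**The sets.** Let $R=r/(1-\gamma)$. Choose an integer $M\ge2$ such that all entries of all $Mp_e$ are at least $R+1$, and put $C=2M+1\ge R$. Below, $\eta\in(0,1)$ is small and $N$ is large. Implied constants depend only on $G$ and $M$.

By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $N$ for which every $(N-M)p_e$ is within $\eta$ of an integer vector $a_e$. This vector has sum $N-M$. Fix such an $N$, and let

$$A_\sigma=\Big\{a\in\mathbb Z^{X_\sigma}:\ \sum_xa(x)=N,\ \operatorname{dist}\big(a,NK_\sigma(G)\big)\le C\Big\}.$$

Let $X'_\sigma$ consist of the $N$-tuples whose vector of symbol counts lies in $A_\sigma$. Property 2 of the lemma holds once $N\ge C/\delta$.

We shall use that $K_{s(e)}P_e\subseteq K_{t(e)}$, and that the sets $K_\sigma$ contain the seeds and degree vectors. If $\theta>0$ is the smallest entry of the $P_e$ and $v_i$, then all entries of vectors in $A_\sigma$ are at least $N\theta-C$, which is positive for large $N$.

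**The seeds.** If $v_i$ has sort $\sigma$, then $A_\sigma\supseteq\Gamma(Nv_i)$. So $Nv_i$ is in the relative interior of the convex hull of $A_\sigma$, and is the mean of a positive distribution on $A_\sigma$. Draw a count vector from this distribution and then a uniform tuple with those counts. This defines a positive $v'_i$ with every coordinate marginal equal to $v_i$.

**Balanced weights.** Fix a step $e$, and abbreviate

$$W=W_e,\quad F=P_e,\quad B=P_{\bar e},\quad p=p_e,\quad q=p_{\bar e},\quad A=A_{s(e)},\quad A'=A_{t(e)}.$$

We treat $A$ and $A'$ as disjoint copies even if the sorts agree. A *weight function* is a finitely supported real function $w(a,b)$, where $a$ and $b$ are real vectors with sum $N$ on $X_{s(e)}$ and $X_{t(e)}$. Its *discrepancies* are

$$D(a)=\sum_bw(a,b)(b-aF),\qquad D'(b)=\sum_aw(a,b)(a-bB).$$

It is *balanced* if both vanish everywhere. Its *moments* are the sums $\sum w(a,b)\varphi(a-Np,b-Nq)$, for monomials $\varphi$ of degree at most two.

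Define the *cores* $A_0$ and $A'_0$ by adding to $a_e$ and $a_{\bar e}$, respectively, all nonnegative integer vectors with sum $M$. Every point of $A_0$ is within $C$ of $Np$, so $A_0\subseteq A$. By the choice of $M$, every integer vector with sum $N$ within $R$ of $Np$ lies in $A_0$. The same statements hold for $A'_0$ and $Nq$.

Since $M\ge2$, a polynomial of degree at most two that vanishes on $A_0\times A'_0$ vanishes on the product of the two hyperplanes. By duality, *the moments of any weight function can be reproduced by signed weights on $A_0\times A'_0$*. The weights needed are at most a constant times the largest absolute moment, because the centered cores are fixed finite sets translated by less than $1$.

**Claim 9.1.** *Suppose that the discrepancies of $w$ vanish outside the cores and that $w$ has the same moments as some balanced weight function. Then $w$ can be balanced by adding signed weights on $A_0\times A'_0$, of size at most a constant times its largest discrepancy.*

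*Proof.* For an affine function $\ell$, the vector $\sum_a\ell(a)D(a)$ is determined by the moments, and so is zero.

The differences of points of $A'_0$ span the vectors with sum zero. Hence there are linear functionals $\lambda_b$, $b\in A'_0$, on that space such that $\sum_b\lambda_b(z)=0$ and $\sum_b\lambda_b(z)b=z$. Add the weights $-\lambda_b(D(a))$. This cancels $D$. It changes $D'(b)$ by

$$-\sum_a\lambda_b(D(a))\,(a-bB),$$

which is zero because each coordinate of $a-bB$ is affine in $a$. Symmetrically, we can cancel $D'$ without changing $D$. □

**Claim 9.2.** *If $\eta$ is small enough, there is a balanced weight function that is positive on $A_0\times A'_0$ and zero elsewhere.*

*Proof.* Draw $M$ independent pairs from the distribution $W$, and let $k,l$ be the count vectors of their first and second coordinates. Then $\mathbb E[l\mid k]=kF$ and $\mathbb E[k\mid l]=lB$. So the law of

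$$\big((N-M)p+k,\ (N-M)q+l\big)$$

is balanced. Since $W$ is positive, every pair $(k,l)$ of count vectors has positive probability, and these probabilities do not depend on $N$ or $\eta$.

The law of $(a_e+k,\,a_{\bar e}+l)$ is thus positive on $A_0\times A'_0$. Its discrepancies are $O(\eta)$, and its moments differ by $O(\eta)$ from those of the balanced law. Match the moments by adding weights of size $O(\eta)$ on $A_0\times A'_0$, and apply Claim 9.1. The total change is $O(\eta)$, so positivity survives. □

**Claim 9.3.** *There is a nonnegative balanced weight function $w$ on $A\times A'$ with no zero row or column, such that every pair in its support satisfies*

$$\|b-aF\|\le2C\quad\text{or}\quad\|a-bB\|\le2C. \tag{9.1}$$

*Proof.* Let $a\in A\setminus A_0$ and $b\in\Gamma(aF)$. By (5.1), $b$ is within $\gamma C+r\le C$ of $NK_{t(e)}$, so $b\in A'$. Since $\|a-Np\|>R$, we also have

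$$\|b-Nq\|\le\gamma\|a-Np\|+r<\|a-Np\|.$$

The symmetric statements hold for $b\in A'\setminus A'_0$ and $a\in\Gamma(bB)$.

Start from zero weights. Process all points of $A$ and $A'$ outside the cores in decreasing order of distance from their respective centers $Np$ and $Nq$. At a point $a$, add positive weights on $\{a\}\times\Gamma(aF)$ that cancel the current discrepancy $D(a)$. The rounding observation makes this possible. The only other discrepancies affected belong to core points or to points not yet processed. Treat the points $b$ symmetrically.

At the end, the discrepancies vanish outside the cores. Add signed weights on $A_0\times A'_0$ to make all moments zero, and apply Claim 9.1. Finally, add a large multiple of the function from Claim 9.2, which makes all weights on $A_0\times A'_0$ positive.

Pairs used during the processing satisfy (9.1) because $r\le C$. Core pairs satisfy it because $\|b-aF\|\le\|b-Nq\|+\|a-Np\|\le2C$. □

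**From counts to tuples.** By (5.1), the linear map $(u,z)\mapsto(u+zB,\ uF+z)$ on pairs of vectors with sum zero is injective, and so invertible. For $a,b$ with sum $N$, write

$$a-Np=u+zB,\qquad b-Nq=uF+z,$$

and define

$$J(a,b)=NW+\operatorname{diag}(u)F+\big(\operatorname{diag}(z)B\big)^T.$$

This matrix has row sums $a$ and column sums $b$. It is affine in $(a,b)$, with linear part independent of $N$, and

$$J(a,aF)=\operatorname{diag}(a)F,\qquad J(bB,b)=\big(\operatorname{diag}(b)B\big)^T. \tag{9.2}$$

By (9.1) and (9.2), its entries are at least $N\theta^2-O(1)>0$ on the support of $w$.

The polytope of nonnegative matrices with prescribed integer row and column sums has integer vertices. So $J(a,b)$ is the mean of a random nonnegative integer table with margins $a$ and $b$. This is the fact behind unbiased controlled rounding [Cox 87].

Draw $(a,b)$ with probability proportional to $w$, and then draw such a table $\mathcal T$. List its $N$ pairs of symbols in uniformly random order, obtaining tuples $(\mathbf x,\mathbf y)$. Let $W'_e$ be their joint law. It has no zero row or column. Since $w$ is balanced and $J$ is affine, (9.2) gives

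$$\mathbb E[\mathcal T\mid a]=\operatorname{diag}(a)F,\qquad\mathbb E[\mathcal T\mid b]=\big(\operatorname{diag}(b)B\big)^T.$$

Given $\mathcal T$, the tuple $\mathbf x$ is uniform among tuples with counts $a$. Hence $\mathbb E[\mathcal T\mid\mathbf x]=\mathbb E[\mathcal T\mid a]$. Given $\mathbf x$, positions carrying the same symbol are exchangeable. Therefore, for every position $l$,

$$\Pr[\mathbf y_l=y\mid\mathbf x]=\frac{\mathbb E[\mathcal T(\mathbf x_l,y)\mid\mathbf x]}{a(\mathbf x_l)}=F(\mathbf x_l,y).$$

In the same way, $\Pr[\mathbf x_l=x\mid\mathbf y]=B(\mathbf y_l,x)$. These are the identities (3.1) for $e$ and $\bar e$, with $W'_{\bar e}=(W'_e)^T$.

They also imply that the law of $\mathbf x_l$ is fixed by $FB$, and so equals $p$ by (5.1). Thus $(\mathbf x_l,\mathbf y_l)$ has law $W$, as the definition of a merge requires.

If $e=\bar e$, then $F=B$, and we replace $W'_e$ by the average of itself and its transpose. This preserves all the identities. Carrying out the construction for one step from each pair $\{e,\bar e\}$ completes the proof of Lemma 5.3. □
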